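# THE SAME SEED CAN REPLACE A REPRESENTATION: REPLAY GRAPHS AND THE COST OF PLANNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A shared random seed can do more than reduce variance. When different actions are replayed under one realization, their trajectories can reach the same state, and the tree of counterfactuals folds into a graph. We show that this folding permits planning without features, transition densities, or a function class. Let $W$ be the expected size of the graph obtained by splicing two realizations. For every simulator, on any state space, $(W/\varepsilon)^{O(\log(W/\varepsilon))}$ calls suffice to act within $\varepsilon$ of the best closed-loop policy. At $\varepsilon=1/W$, this exponent is optimal up to a factor $\log\log W$. For Gumbel-Max simulators with transition rank $d$, $A$ actions, and horizon $H$, the cost falls to $\widetilde O(dAH^3/\varepsilon^2)$. This matches the tabular dependence on $d$, $A$, and $\varepsilon$. With independent samples from the same simulators, every planner needs $\Omega(A^H)$ calls already at rank two. Counterfactual access is therefore exponentially stronger for planning than interventional access.

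## 1 INTRODUCTION

An agent with a simulator can ask what another action would have done. It can ask under fresh randomness or under randomness it has already used. PAIN-PPO (Anonymous, 2027) takes the second route: it checks a correction on one realization and requires support from at least two. Its authors find that independent draws eventually match paired ones, and they conclude that pairing only saves samples. This is true when two fixed alternatives are compared. We ask whether it remains true when the agent must find the best of all policies.

Earlier work copes with large state spaces in three ways (Appendix B). Sampling planners assume nothing about the states and pay exponentially in the horizon (Kearns et al., 2002; Belomestny, 2026). Mesh methods avoid this cost by evaluating transition densities (Rust, 1997; Belomestny et al., 2025). Representation-learning methods exploit low-rank dynamics through a function class known to contain the truth (Agarwal et al., 2020; Mhammedi et al., 2024). Given only a policy class, learning can take exponentially many samples even with a generative model (Krishnamurthy et al., 2025).

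Two obstacles stand in the way. Independent samples may never repeat a state, so a planner cannot see that two branches lead to the same situation. A single realization can reveal this, but optimizing on it uses hindsight. Removing hindsight requires many possible futures from each state, and these threaten to unfold the graph again.

We introduce **SPLICE** (Seed-Paired Lookahead In Coalescing Environments). It draws a list of seeds for each step and applies that list to every state it meets at the step. Sharing a seed lets trajectories merge. Recombining seeds across steps keeps decisions from anticipating the future.

We first prove that merging under two realizations controls merging under any number, up to events of small probability. This gives a quasi-polynomial planner with no structural assumption on the simulator (Theorem 1), and a lower bound shows that no polynomial planner exists at this generality (Theorem 2). We then obtain a tabular rate for a class that includes all low-rank Gumbel-Max simulators (Theorem 3), with a consequence for tail-risk learning on recorded tapes (Corollary 1). Finally, both upper bounds fail exponentially without pairing (Theorem 4).

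## 2 Problem Setting

### 2.1 MDP and Planning Objective

An episode has $H$ steps, $A\ge2$ actions, and a fixed initial state $s_1$. States lie in an arbitrary standard Borel space and record their step. At step $t$, action $a$ in state $s$ gives reward $r_t(s,a,\zeta_t)$ and next state $F_t(s,a,\zeta_t)$. These maps are measurable, and the *seeds* $\zeta_1,\dots,\zeta_H$ are independent. Rewards are nonnegative and sum to at most one along every path. We write $V^\star$ and $Q^\star$ for the optimal values.

A *planner* plays one real episode and may call the simulator before each action. It has no access to the real seeds. It is *$\varepsilon$-optimal* if its expected return $J$ is at least $V^\star(s_1)-\varepsilon$. Its cost is the total number of simulator calls.

### 2.2 Replay Interface and Replay Graphs

The planner can draw seeds, which are opaque handles, and can test states for equality. A call takes a previously seen state, an action, and a seed for that step. It returns the reward and next state. Under *paired access*, a seed may be reused. Under *independent access*, each seed is used once, which is the usual local simulator with resets.

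Draw $k$ independent seeds for every step. The *$k$-realization replay graph* from $s$ consists of the distinct state–action pairs reachable from $s$ when each step may use any action and any of its $k$ seeds. Let $W_k(s)$ be its expected size, and put $W_k=W_k(s_1)$. Then $W_k\ge AH$.

For example, suppose a state consists of one of $S$ controlled configurations and an arbitrary function of the last $w$ seeds. Then $W_2\le 2^wSAH$, although the state space and the transition rank can be infinite. The quantity $W_k$ depends on how the simulator uses its seeds, so it can differ between two simulators of the same MDP.

## 3 SPLICE: Planning on Shared Seeds

Both versions of SPLICE draw seeds $\zeta_{t,1},\dots,\zeta_{t,m}$ for every step $t$. The *empirical MDP* chooses among these uniformly and independently at each step.

### 3.1 The Dictionary Planner

The empirical MDP may be too large to construct, so we sample the part that matters. At each state $s$ of the real episode, the planner proceeds as follows.

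1. Draw $m$ fresh seeds for each remaining step.
2. Form $n$ independent realizations, each choosing one of these seeds uniformly at every step.
3. On each realization, enumerate the states reachable from $s$ under all actions, merging equal states. Store their union in a dictionary $\mathcal M$.
4. Apply every action and all $m$ seeds to every state in $\mathcal M$. Solve the empirical MDP by backward induction, assigning value zero outside $\mathcal M$.
5. Play an action maximizing the resulting estimate $\widehat Q(s,a)$.

### 3.2 The Multilevel Planner

The second planner keeps its seeds for the whole episode and evaluates most states only coarsely. Fix integers $B,K$, and put $m=B2^K$ and $N_{l,j}=B2^{\max(l-j,0)}$ for $0\le l,j\le K$. Set $V^l_{H+1}=0$. With $s'=F_t(s,a,\zeta)$, define

$$
Y_t^0(s,a,\zeta)=r_t(s,a,\zeta)+V^0_{t+1}(s'),\qquad
Y_t^j(s,a,\zeta)=V^j_{t+1}(s')-V^{j-1}_{t+1}(s')\quad(j\ge1),
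$$

$$
Q_t^l(s,a)=\sum_{j=0}^{K}\frac1{N_{l,j}}\sum_{i=1}^{N_{l,j}}Y_t^j(s,a,\zeta_{t,i}),\qquad
V_t^l(s)=\operatorname{clip}_{[0,1]}\max_aQ_t^l(s,a).
\tag{1}
$$

The planner acts greedily for $Q_t^K$. It evaluates Eq. (1) on demand and caches every call and value.

The outer sum runs to $K$ at every level $l$. All levels therefore estimate the same Bellman backup and differ only by sampling noise. This prevents the error from growing geometrically with the horizon.

## 4 Theoretical Analysis

We bound the cost for arbitrary simulators, sharpen the bound for coalescing ones, and separate paired from independent access. All proofs are in Appendix C.

### 4.1 Two Realizations Bound the Cost of Planning

**Theorem 1 (Planning from a small replay graph).** *Let $k\ge2$, $W\ge W_k$, and $\varepsilon\in(0,1)$. Let $L$ be the least positive integer for which $m=k^L$ satisfies $m\ge8H^5\varepsilon^{-2}\ln(2mA)$, and put $n=\lceil(4HW/\varepsilon)^L\rceil$. The dictionary planner is $\varepsilon$-optimal and has expected cost at most $HmnW$. In particular, every simulator with $W_2\le W$ admits $\varepsilon$-optimal planning at expected cost*

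$$
(W/\varepsilon)^{O(\log(W/\varepsilon))}.
$$

A small $W_2$ does not imply a small $W_m$. Suppose each seed sends the process to an absorbing state with probability $7/8$ and is otherwise appended to the state. With continuous seeds, $W_2=O(AH)$ while $W_{16}\ge2^{H-1}$. The proof shows that almost all the probability lies on a small part of the larger graph, simultaneously for every policy.

**Theorem 2 (Quasi-polynomial cost is necessary).** *There is a constant $c>0$ such that, for $0<\varepsilon<c$ and $W\ge1/\varepsilon$, every planner that is $\varepsilon$-optimal on all simulators with $W_2\le W$ has expected cost at least*

$$
W^{c\log(1/\varepsilon)/\log\log W}
$$

*on one of them, even with paired access.*

At $\varepsilon=1/W$, the minimax cost thus lies between $W^{\Omega(\log W/\log\log W)}$ and $W^{O(\log W)}$. Two realizations cannot be replaced by one: the cost can be exponential in $H$ when $W_1=O(H^3)$ (Remark 1).

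### 4.2 A Tabular Rate without a Function Class

Call a simulator *$C$-coalescing*, for $C\ge1$, if for every step $t$ and every $\lambda\ge1$ there is a set $\mathcal L_t(\zeta)$, depending only on the seed and on $\lambda$, such that

$$
|\mathcal L_t(\zeta)|\le C\lambda,\qquad
\Pr\big(F_t(s,a,\zeta)\notin\mathcal L_t(\zeta)\big)\le2e^{-\lambda}\quad\text{for all }s,a.
\tag{2}
$$

The planner is not given these sets. A simulator that renders each state from one of $S$ latent states and the current seed is $S$-coalescing.

Less obviously, so is a standard sampler that knows nothing about latent structure. On a countable state space, the *Gumbel-Max simulator* (Oberst & Sontag, 2019) uses independent unit exponentials $E_y$ and returns $\arg\min_y E_y/P_t(y\mid s,a)$. Define the pushforward coverability

$$
C_{\rm push}=\max_t\sum_y\sup_{s,a}P_t(y\mid s,a).
$$

**Proposition 1 (Coalescence).** *A Gumbel-Max simulator is $3C_{\rm push}$-coalescing. If each transition matrix has rank at most $d$, then $C_{\rm push}\le d$. Every $C$-coalescing simulator has $W_k\le2kCAH\ln(4kA)$.*

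**Theorem 3 (Tabular rate).** *Given $C$ and $\varepsilon,\delta\in(0,1)$, one can choose $B,K$ so that the multilevel planner is $\varepsilon$-optimal on every $C$-coalescing simulator and, with probability at least $1-\delta$, has cost*

$$
\frac{CAH^3}{\varepsilon^2}\,\operatorname{polylog}\frac{CAH}{\varepsilon\delta}.
$$

*For a Gumbel-Max simulator of rank $d$, the cost is $\widetilde O(dAH^3/\varepsilon^2)$.*

The dependence on $C$, $A$, and $\varepsilon$ is optimal up to logarithms. A deterministic tree with $C$ final states encodes a bandit with $CA$ arms. If the arms use separate coordinates of the seed, pairing gives no help, and the $\Omega(CA/\varepsilon^2)$ best-arm lower bound of Mannor & Tsitsiklis (2004) applies. We do not claim that the power of $H$ is optimal.

Historical tapes, such as market days, cannot be spliced. Merging still helps when the goal is to compete with a policy class. Let a tape consist of an exogenous path with arbitrary dependence over time, together with independent seeds. For a return $G$, write $\mathrm{CVaR}_\alpha(G)=\sup_\nu\{\nu-\alpha^{-1}\mathbb E(\nu-G)_+\}$.

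**Corollary 1 (Recorded tapes and tail risk).** *Suppose the simulator is $C$-coalescing for each fixed exogenous path. Let $\Pi$ be any finite class of deterministic, possibly history-dependent policies. Exhaustive replay of $n=\lceil\ln(2|\Pi|/\delta)/(2\varepsilon^2)\rceil$ independent tapes takes at most $2nCAH\ln(4A)$ expected calls. With probability at least $1-\delta$, it gives the mean return within $\varepsilon$ and $\mathrm{CVaR}_\alpha$ within $\varepsilon/\alpha$, simultaneously for all policies in $\Pi$ and all $\alpha\in(0,1)$.*

Consequently, CVaR can be maximized over $\Pi$ under a feasible mean budget, with tail error $2\varepsilon/\alpha$ and budget violation $2\varepsilon$. No realizability assumption or exploratory distribution is needed.

### 4.3 An Exponential Separation

**Theorem 4 (Pairing is necessary).** *For $A\ge2$ and $H\ge3$, there is a family of finite Gumbel-Max simulators of rank at most two, with $W_2\le4AH$, such that every planner that is $1/2$-optimal on the family under independent access has worst-case expected cost $\Omega(A^H)$.*

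With paired access, Theorem 3 solves the same family at cost $\widetilde O(AH^3)$.

Splicing is needed as well. Let the first step produce a uniform label from a set of size $N$, and let the second pay one for guessing a bit. In one environment the bit is a fixed, randomly chosen function of the label. In another it is fresh noise. The optimal values are $1$ and $1/2$, yet exhaustive replays of intact tapes have the same law until a label repeats. Distinguishing them takes $\Omega(\sqrt N)$ tapes, with $N$ arbitrary. This is the distinction between avoidable and hindsight failures drawn by Anonymous (2027).

## 5 Conclusion

Same-realization replay exposes structure that independent sampling can hide for exponentially long. Two spliced realizations bound the cost of exploiting that structure, and in low-rank Gumbel-Max simulators the cost is essentially tabular. The planners require exact state comparisons and simulator access at decision time. Proposition 1 concerns a Gumbel-Max draw of the whole next state and makes no claim about token-by-token sampling. The $\log\log W$ gap and the optimal power of $H$ remain open.

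## A NOTATION

| Symbol | Meaning |
|---|---|
| $H,\ A$ | horizon and number of actions |
| $F_t,\ r_t,\ \zeta_t$ | transition map, reward, and seed |
| $W_k$ | expected size of the $k$-realization replay graph |
| $m,\ n,\ \mathcal M$ | seeds per step, sampled realizations, and dictionary |
| $B,\ K$ | base sample size and top level in Eq. (1) |
| $C,\ \mathcal L_t$ | coalescence constant and lists in Eq. (2) |

## B Related Work

**Sampling-based planning.** Sparse sampling is independent of the number of states and exponential in the horizon (Kearns et al., 2002). We use its concentration argument for the empirical MDP. Sharing samples across a stage is standard in stochastic programming (Shapiro, 2011). Multilevel estimation (Giles, 2008) has been applied to Bellman equations by Beck et al. (2025) and Belomestny (2026), whose general bound remains exponential in the horizon. Equation (1) uses this telescoping idea. Mesh methods share successor states through density weights (Rust, 1997; Belomestny et al., 2025), whereas SPLICE only observes which outputs coincide.

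**Environment access.** The closest work is Krishnamurthy et al. (2025). They prove exponential lower bounds for agnostic learning with simulator access. Their polynomial algorithm for Block MDPs requires both a local simulator and a reset distribution with good coverage. They also show that pushforward-coverable MDPs admit small policy emulators. Corollary 1 needs no reset distribution, and Theorems 1 and 3 need no policy class. The hard family in Theorem 4 is a rich-observation combination lock of the kind they use. Evaluating many policies on stored randomness is due to Kearns et al. (1999) and Ng & Jordan (2000). Corollary 1 adds the bound on the number of calls per tape.

**Counterfactual couplings.** Shared noise has been used for counterfactual diagnosis and variance reduction (Oberst & Sontag, 2019; Lorberbom et al., 2021; Kim et al., 2026; Anonymous, 2027). The exponential-race argument in Proposition 1 is related to the functional representation of Li & El Gamal (2018). Theorem 2 combines recursive secret sharing (Shamir, 1979) with a sum-check-style protocol (Lund et al., 1992). A similar $\log/\log\log$ exponent appears in Andoni et al. (2010). To our knowledge, the two-realization bounds and the planning separation are new.

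## C Proofs

### C.1 Proof of the Replay-Graph Bound

Fix a starting state $s$ and draw $m=k^L$ seeds for each of the $h$ remaining steps. For $\mathbf i\in[m]^h$, let $R(\mathbf i)$ be the set of states, at steps up to $H$, that some action sequence reaches under the seeds indexed by $\mathbf i$. Let $\rho(y)$ be the fraction of sequences $\mathbf i$ with $y\in R(\mathbf i)$.

**Lemma 1 (From $k$ realizations to $k^L$).**

$$
\mathbb E\sum_{y:\rho(y)>0}\rho(y)^{1-1/L}\le W_k(s).
$$

*Proof.* The case $L=1$ is immediate. Otherwise write each index with $L$ digits in base $k$, and collect the $l$th digits of all steps in a vector $b^l\in[k]^h$. This identifies $[m]^h$ with $([k]^h)^L$.

Let $E_y=\{\mathbf i:y\in R(\mathbf i)\}$. Let $\rho_l(y)$ be the density of the projection of $E_y$ that deletes $b^l$. The inequality of Loomis & Whitney (1949) states that $\rho(y)^{L-1}\le\prod_l\rho_l(y)$. By the arithmetic–geometric mean inequality,

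$$
\rho(y)^{1-1/L}\le\frac1L\sum_{l=1}^L\rho_l(y).
$$

The sum $\sum_y\rho_l(y)$ is the average, over the other digit vectors, of the number of states reachable as $b^l$ varies. Once those vectors are fixed, $b^l$ chooses freely among $k$ independent seeds at every step. These states therefore form a $k$-realization replay graph, and their expected number is at most $W_k(s)$. □

*Proof of Theorem 1.* Fix a decision state $s$, and let $Q^m$ denote the optimal action values of the full empirical MDP.

*Sampling error.* Let $e_t$ be the maximum of

$$
\Big|\frac1m\sum_{i=1}^m\big[r_t(y,a,\zeta_{t,i})+V^\star(F_t(y,a,\zeta_{t,i}))\big]-Q^\star(y,a)\Big|
$$

over the pairs $(y,a)$ reachable at step $t$ in that MDP. There are at most $(mA)^H$ such pairs, and they are determined by earlier seeds. Each summand lies in $[0,1]$. Hoeffding's maximal inequality gives $\mathbb Ee_t\le\sqrt{H\ln(2mA)/(2m)}$. Backward induction and the choice of $m$ yield

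$$
\mathbb E\max_a|Q^m(s,a)-Q^\star(s,a)|\le\sum_t\mathbb Ee_t\le\frac{\varepsilon}{4H}.
\tag{3}
$$

*Truncation error.* An episode of the empirical MDP is driven by a uniform sequence $\mathbf i$. Under every policy, its states lie in $R(\mathbf i)$. Since returns lie in $[0,1]$,

$$
\max_a|\widehat Q(s,a)-Q^m(s,a)|\le\Pr_{\mathbf i}\big(R(\mathbf i)\not\subseteq\mathcal M\big)\le\sum_{y\notin\mathcal M}\rho(y).
$$

Given the seeds, the dictionary misses $y$ with probability $(1-\rho(y))^n$. For $\rho>0$, we have $(1-\rho)^n\le\min\{1,(n\rho)^{-1}\}\le(n\rho)^{-1/L}$. Lemma 1 therefore gives

$$
\mathbb E\max_a|\widehat Q(s,a)-Q^m(s,a)|\le n^{-1/L}W_k(s).
\tag{4}
$$

*The real episode.* We claim that $\mathbb EW_k(s_t)\le W_k$. Build a replay graph from $s_1$ in which the first seed at each step before $t$ is the real seed and all other seeds are fresh. This graph contains $s_t$, however the actions were chosen. It thus contains the replay graph from $s_t$, whose seeds are independent of $s_t$. This proves the claim.

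Equations (3) and (4) now bound the expected error at each real decision by $\varepsilon/(2H)$. Hence

$$
V^\star(s_1)-J=\sum_t\mathbb E\big[V^\star(s_t)-Q^\star(s_t,a_t)\big]
\le2\sum_t\mathbb E\max_a|\widehat Q(s_t,a)-Q^\star(s_t,a)|\le\varepsilon.
$$

Each dictionary has at most $nW$ state–action pairs in expectation, and each pair is queried with $m$ seeds. The total is at most $HmnW$. For $k=2$, the bound $AH\le W$ gives $L=O(\log(W/\varepsilon))$. □

### C.2 Proof of the Quasi-Polynomial Lower Bound

Fix integers $D\ge2$ and $\ell\ge1$, and a prime $q$ with $2D<q\le4D$. Consider a tree of depth $D\ell$ in which the children of $v$ are $vu$, for $u\in\mathbb F_q\setminus\{0\}$. Give the root a label $b\in\{0,1\}$. Each internal node has an independent uniform slope $\sigma(v)\in\mathbb F_q$, and labels follow the rule

$$
f(vu)=f(v)+\sigma(v)u.
$$

**Lemma 2 (Few leaves reveal nothing).** *In such a tree of depth $g$, with any root label in $\mathbb F_q$, the joint law of any fewer than $2^g$ leaf labels does not depend on the root label.*

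*Proof.* The claim is empty for $g=0$. For $g\ge1$, at most one child of the root has $2^{g-1}$ or more selected leaves below it. Given the children's labels, their subtrees are independent. By induction, the observations below every other child have a law that does not depend on that child's label. The label of the one exceptional child is uniform whatever the root label is. □

*Proof of Theorem 2.* We build an MDP in which the agent tries to defend the claim that $b=1$.

*The environment.* There are $\ell$ stages. A stage starts at a node $v$ with a claimed label $z(v)$. The first starts at the root with claim $1$. The stage visits the depth-$D$ subtree below $v$ in depth-first order, one node per step.

- At an internal node $w$, the agent chooses an action $a\in\mathbb F_q$. This assigns claims $z(wu)=z(w)+au$ to its children.
- At each of the $Z=(q-1)^D$ bottom nodes, the seed fires a coin with probability $1/Z$. The first firing selects that node and its claim for the next stage. The agent then waits until the scheduled end of the current stage.
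- If no coin fires in a stage, the process enters an absorbing state that pays one at the end.

After the last stage, the reward is one if the claim at the selected leaf is correct and zero otherwise. Finally, we prepend a step at which the agent can decline the game and receive $1-6^{-\ell}/2$.

*The replay graph.* A stage lasts at most $2Z$ steps, so $H\le2\ell Z+2$. During a traversal, the state stores the stage's starting node, its claim, and the at most $D$ actions chosen on the current tree path. The step determines the position in the traversal. A waiting state stores only the selected node and its claim.

Let $X_j$ count the bottom positions in stage $j$ at which at least one of two seeds fires. These variables are independent and have mean at most two. At most $X_1\cdots X_j$ nodes can be selected after stage $j$. Each step therefore has at most $2^{\ell+1}q^{D+1}+2$ reachable states in expectation. It follows that

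$$
\log W_2=O(\ell+D\log D).
\tag{5}
$$

*The values.* If $b=1$, playing the true slopes earns one. Suppose instead that a claim $z(w)$ is false. The equation $z(w)+au=f(w)+\sigma(w)u$ has at most one solution $u$, so at least $q-2$ children receive false claims.

Fix a deterministic policy and a stage that starts with a false claim. Along the traversal in which no coin fires, at least $(q-2)^D\ge Z/2$ bottom nodes receive false claims. Each is selected with probability at least $Z^{-1}(1-1/Z)^{Z-1}\ge1/(eZ)$. A false claim thus passes to the next stage with probability at least $1/(2e)>1/6$. If $b=0$, entering the game is worth at most $1-6^{-\ell}$.

In either case, the wrong initial decision loses at least $6^{-\ell}/2$. For $\varepsilon\le6^{-\ell-1}$, an $\varepsilon$-optimal planner must therefore identify $b$ with probability at least $2/3$.

*The cost.* Transitions do not depend on the labels, and a call reveals at most one leaf label. Draw $b$ and the slopes uniformly. By Lemma 2, every transcript with fewer than $2^{D\ell}$ calls has the same probability under both values of $b$. This includes adaptive transcripts, because a fixed transcript fixes its set of queried leaves.

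Let $p$ be the probability that the planner makes its initial decision after such a transcript. Its success probability is at most $p/2+1-p$, so $p\le2/3$. Its expected cost is at least $2^{D\ell}/3$ on some instance.

Take $\ell=\lfloor c'\log(1/\varepsilon)\rfloor$ and $D=\lfloor c'\log W/\log\log W\rfloor$ for a small constant $c'>0$. When $\varepsilon$ is small enough, these are admissible, $\varepsilon\le6^{-\ell-1}$, and Eq. (5) gives $W_2\le W$. The theorem follows. □

**Remark 1.** Take a tree of depth $\ell$ and a prime $q\in(2\ell,4\ell]$. After each action, let the seed select a uniform child directly. One realization fixes the sequence of nodes and leaves at most $q$ claims per step, so $W_1=O(H^3)$. A false claim survives with probability at least $(1-1/(q-1))^\ell\ge1/2$. With a sure reward of $3/4$, the same argument gives cost $2^{\Omega(H)}$ at $\varepsilon=1/12$.

### C.3 Proofs for Coalescing Simulators

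*Proof of Proposition 1.* Fix a step, write $C_0=C_{\rm push}\ge1$, and let $M(y)=\sup_{s,a}P_t(y\mid s,a)$. Consider the set $\{y:E_y\le\lambda M(y)\}$. For each $(s,a)$, the minimum of $E_y/P_t(y\mid s,a)$ is a unit exponential. The selected state therefore lies in this set except with probability at most $e^{-\lambda}$.

The size of the set is a sum of independent Bernoulli variables with mean at most $C_0\lambda$. It exceeds $3C_0\lambda$ with probability at most $\exp((e-1)C_0\lambda-3C_0\lambda)\le e^{-\lambda}$. Replacing the set by the empty set in that event proves Eq. (2) with $C=3C_0$.

For the rank bound we use the barycentric-spanner argument (Awerbuch & Kleinberg, 2008). Suppose the rows span a space of dimension $d'\le d$. Choose rows $p_1,\dots,p_{d'}$ whose absolute determinant in that space is within a factor $1+\eta$ of the supremum. By Cramer's rule, every row is a combination of these with coefficients of magnitude at most $1+\eta$. Thus $M(y)\le(1+\eta)\sum_ip_i(y)$. Sum over $y$ and let $\eta\downarrow0$.

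Finally, let $w_t$ be the expected number of states at step $t$ in the $k$-realization graph of a $C$-coalescing simulator. These states are independent of the seeds at step $t$, so

$$
w_{t+1}\le kC\lambda+2kAe^{-\lambda}w_t.
$$

With $\lambda=\ln(4kA)$, induction from $w_1=1$ gives $w_t\le2kC\lambda$. □

*Proof of Theorem 3.* Choose

$$
K=\lceil\log_2(16H^2/\varepsilon^2)\rceil,\qquad
p=\lceil\log_2(2AC\lambda)\rceil,\qquad
B=144p(K+1)^2.
$$

Take $\lambda$ to be a sufficiently large constant multiple of $\log(CAH/(\varepsilon\delta))$, so that

$$
2He^{-\lambda}\le\varepsilon/2,\qquad
2HA(m+1)^2C\lambda e^{-\lambda}\le\delta.
\tag{6}
$$

Write $\zeta_{t,0}$ for the real seed. Holding the planner's seeds fixed, define

$$
\bar Q_t(s,a)=\mathbb E_\zeta\big[r_t(s,a,\zeta)+V^K_{t+1}(F_t(s,a,\zeta))\big],\qquad
\bar V_t(s)=\operatorname{clip}_{[0,1]}\max_a\bar Q_t(s,a).
$$

By telescoping, every $Q_t^l(s,a)$ has conditional mean $\bar Q_t(s,a)$ given the seeds after step $t$.

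*Moment bounds.* We show by backward induction that, for every fixed $s,a,l$,

$$
\|Q_t^l(s,a)-\bar Q_t(s,a)\|_p\le\tfrac12\,2^{-l/2},\qquad
\|V_t^l(s)-\bar V_t(s)\|_p\le2^{-l/2}.
\tag{7}
$$

The successor $F_t(s,a,\zeta_{t,i})$ is independent of the later seeds. The induction hypothesis, or $V^j_{H+1}=0$ at the last step, gives

$$
\|Y_t^j\|_p\le2^{-j/2}+2^{-(j-1)/2}\le3\cdot2^{-j/2}\qquad(j\ge1).
$$

Also $|Y_t^0|\le2$. For independent copies of a variable $Y$ and $p\ge2$, symmetrization and Khintchine's inequality give

$$
\Big\|\frac1N\sum_{i=1}^NY_i-\mathbb EY\Big\|_p\le2\sqrt{p/N}\,\|Y\|_p.
$$

Apply this conditionally on the later seeds, integrate the $p$th powers, and use the triangle inequality over $j$. Since $2^jN_{l,j}\ge B2^l$,

$$
\|Q_t^l(s,a)-\bar Q_t(s,a)\|_p\le6(K+1)\sqrt{p/B}\;2^{-l/2}=\tfrac12\,2^{-l/2}.
$$

Maximizing over actions costs a factor $A^{1/p}\le2$, and clipping is nonexpansive. This proves Eq. (7).

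*Return.* For an optimal action $a^\star$ at $s$, the bound $V^\star\le1$ implies

$$
(V^\star(s)-V_t^K(s))_+\le
\mathbb E_\zeta\big[(V^\star-V^K_{t+1})_+(F_t(s,a^\star,\zeta))\big]+|Q_t^K-\bar Q_t|(s,a^\star).
$$

Taking expectations and iterating gives

$$
V^\star(s_1)-\mathbb EV_1^K(s_1)\le H2^{-K/2}.
\tag{8}
$$

Each real seed is independent of the planner's seeds and of the past. Telescoping along the real episode gives

$$
\mathbb EV_1^K(s_1)-J=\sum_t\mathbb E\big[V_t^K(s_t)-\bar Q_t(s_t,a_t)\big].
$$

The action is greedy and $\bar Q_t\ge0$, so each bracket is at most $\min\{1,|Q_t^K-\bar Q_t|(s_t,a_t)\}$.

The state $s_t$ depends on the planner's seeds, so Eq. (7) cannot be applied to it directly. However, for $t\ge2$ it lies in $\mathcal L_{t-1}(\zeta_{t-1,0})$ except with probability $2e^{-\lambda}$. This list is independent of the planner's seeds. For $t=1$, use the list $\{s_1\}$. By Eq. (7), the expected maximum error over the list and all actions is at most

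$$
\tfrac12(AC\lambda)^{1/p}2^{-K/2}\le2^{-K/2}.
$$

Together with Eqs. (6) and (8), this gives

$$
V^\star(s_1)-J\le2H2^{-K/2}+2He^{-\lambda}\le\varepsilon.
$$

*Cost.* Put $\mathcal S_1=\{s_1\}$ and $\mathcal S_{t+1}=\bigcup_{i=0}^m\mathcal L_t(\zeta_{t,i})$. The set $\mathcal S_t$ has at most $(m+1)C\lambda$ elements and is independent of the seeds at step $t$. By Eq. (6) and a union bound, with probability at least $1-\delta$,

$$
F_t(s,a,\zeta_{t,i})\in\mathcal L_t(\zeta_{t,i})
\quad\text{for all }t,\ s\in\mathcal S_t,\ a,\ \text{and }0\le i\le m.
$$

On this event, every state touched at step $t$ lies in $\mathcal S_t$, and each seed produces at most $C\lambda$ distinct states.

Equation (1) requests a successor produced by seed $i\ge1$ at level $j$ only if $i\le B2^{K-j}$. Evaluating one state at all levels up to $j$ takes $AB2^j$ calls from that state. A request through seed $i$ therefore accounts for at most $Am\min(1,B/i)$ calls. Including the real state, each step costs at most

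$$
Am\Big(1+C\lambda\sum_{i=1}^m\min(1,B/i)\Big)\le Am\big(1+C\lambda B(K+1)\big).
$$

Sum over $H$ steps and use $m\le32BH^2/\varepsilon^2$. □

*Proof of Corollary 1.* Apply the last part of Proposition 1 with $k=1$, conditionally on the exogenous path. This bounds the cost of each tape. Its replay graph determines the return of every policy without further calls.

The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) says that an empirical distribution function has uniform error above $\varepsilon$ with probability at most $2e^{-2n\varepsilon^2}$. Take a union bound over $\Pi$. The claims follow from $\mathbb EG=\int_0^1\Pr(G>x)\,dx$ and $\mathbb E(\nu-G)_+=\int_0^\nu\Pr(G\le x)\,dx$, since the supremum defining CVaR may be restricted to $\nu\in[0,1]$. □

### C.4 Proof of the Separation

*Proof of Theorem 4.* Put $T=\lceil A^H/4\rceil-2$ and $N=4(T+H)^2$. At every step after the first, identify $2N$ visible labels with $\{\text{good},\text{bad}\}\times[N]$ through a hidden uniform bijection. The initial state is good. Draw a secret action sequence $a^\star\in[A]^H$ uniformly.

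From a good state, action $a_t^\star$ leads to a uniform good state. Every other state–action pair leads to a uniform bad state. The only reward is one, for playing $a_H^\star$ in a good state. Thus $V^\star(s_1)=1$. Each transition matrix has at most two distinct rows, so its rank is at most two and each Gumbel-Max seed produces at most two successors. Hence $W_2\le4AH$.

Under independent access, the first $T$ calls and the real episode draw independent uniform indices in $[N]$. These are all distinct except with probability $1/8$. Conditional on that event, each returned label is uniform among the labels not yet seen at its step, whether the state is good or bad. The observed states then form a tree, and each has a unique action path from $s_1$.

Compare this run with one that returns such labels and always gives reward zero. The comparison run is independent of $a^\star$. The two can be coupled to agree until a call at step $H$, or the final real action, completes the path $a^\star$. At most $T+1$ complete paths are tested within $T$ calls. Averaging over the family,

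$$
J\le\Pr(\text{cost}>T)+\frac18+\frac{T+1}{A^H}<\Pr(\text{cost}>T)+\frac38.
$$

A $1/2$-optimal planner must therefore exceed $T$ calls with probability at least $1/8$. On some member of the family, its expected cost is at least $(T+1)/8=\Omega(A^H)$. □
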